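# Universal mixtures for Monte-Carlo sampling using Markov chains

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Peskun (1973) showed that, for a fixed proposal matrix, one of Hastings's acceptance rules is best for all functions. Among proposals, or among the blocks of a Gibbs sampler, there is in general no such optimum. We show that one choice is nevertheless nearly best for all bounded functions. Take any finite family of chains reversible for a discrete distribution $\pi$ whose entropy is $H$ bits, and start all chains from $\pi$. Then there is a fixed mixture of the family whose root mean square error after $N$ steps exceeds that of any member after $t$ steps by at most $(Ht/N)^{1/2}$ times the range of the function. The size of the family does not enter, and the bound is sharp up to a constant. For positive kernels, the same mixture competes with every order of updating chosen independently of the states.

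Versions are given for nonreversible methods, for asymptotic variances and for general state spaces. For a density on $\mathbb R^d$ with finite variance whose logarithm has bounded Hessian, $H$ is replaced by a quantity of order $d$, up to a logarithmic factor, provided that the family contains a suitable random walk Metropolis chain. On a finite state space an explicit iteration, which uses the full transition matrices, finds weights that achieve the bound with $5H$ in place of $H$.

*Some key words*: Choice of proposal; Entropy; Markov chain method of sampling; Mixture of kernels; Peskun ordering; Random scan; Variance reduction.

## 1. INTRODUCTION

Let $\pi$ be a probability distribution on a standard Borel space, and let $f$ be a square integrable function whose expectation $I=\pi(f)$ is required. A Markov chain with kernel $P$, where $\pi P=\pi$, supplies the estimate

$$\hat I=\sum_{t=1}^N f\{X(t)\}/N .$$

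We always take $X(1)\sim\pi$. We write $e_N(f,P)$ for the root mean square error of $\hat I$, and $v(f,P)$ for the limit of $Ne_N(f,P)^2$. The distribution $\pi$ is fixed but $f$ is not, since one simulation usually has to serve for many functions, some of them thought of afterwards.

In the construction of Hastings (1970), the user chooses a proposal matrix $Q$ and an acceptance rule. Peskun (1973) settled the second choice by proving that the Metropolis rule minimizes $v(f,P)$ for all $f$ together. His ordering has been extended by Caracciolo, Pelissetto & Sokal (1990), Tierney (1998), Andrieu & Livingstone (2021) and Neal & Rosenthal (2025). Zanella (2020) used it to compare certain proposals in a high-dimensional limit. Usually, however, different proposals suit different functions, and no ordering holds. One then optimizes a single criterion, such as the spectral gap or a prescribed risk (Boyd, Diaconis & Xiao, 2004; Levine & Casella, 2006; Olesker-Taylor & Zanetti, 2021).

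Alternatively, the candidate kernels $P_1,\ldots,P_n$ can be combined in a *mixture* $P_w=\sum w_aP_a$, where $w$ is a probability vector. Grazzi, Livingstone & Riou-Durand (2026) and Qin (2026) study mixtures over step sizes. The usual comparison of a mixture with one of its components loses the factor $1/w_a$, which is $n$ for equal weights. For reversible chains on $S+1$ states, the design argument of Kiefer & Wolfowitz (1960) gives weights which lose at most the factor $S$. We know of no general bound better than $\min(n,S)$, although polylogarithmic results are available for random walks on groups (Basu et al., 2025). For a spin system with a free choice of blocks, both $n$ and $S$ are exponential in the number of spins.

This paper shows that, for bounded functions, the price of not knowing $f$ is governed by the entropy. Let $\pi$ be discrete, with $H=-\sum\pi_i\log_2\pi_i<\infty$, and let $P_1,\ldots,P_n$ be reversible for $\pi$. We prove that there is one mixture $P^*$ such that

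$$e_N(f,P^*)\leqslant e_t(f,P)+r(f)\,(Ht/N)^{1/2}\tag{1}$$

for all $N$ and $t$, all mixtures $P$ and all bounded $f$, where $r(f)=\sup f-\inf f$. Thus whatever a chain chosen with knowledge of $f$ achieves in $t$ steps, $P^*$ achieves to within $\epsilon r(f)$ in $Ht/\epsilon^2$ steps. Its weights depend on $\pi$ and the family, but not on the current state or on $f$, $t$ or $N$.

The mixture is obtained in §2, for general state spaces and without reversibility. In §3 we deduce (1) and related bounds, show that they cannot be essentially improved, and give three applications. We do not claim that the weights can be found cheaply when the state space is too large to enumerate.

## 2. THE UNIVERSAL MIXTURE

### 2·1. *Definitions and a bound on the variance*

Functions are in $L^2(\pi)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We put $f_0=f-I$ and $\sigma^2=\|f_0\|^2$. All kernels leave $\pi$ invariant, and the identity kernel is written $1$. For a kernel $K$, let $E_K$ denote expectation when $X\sim\pi$ and $X'\sim K(X,\cdot)$, and put

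$$\Delta g=g(X')-g(X),\qquad D(g,K)=E_K(\Delta g)^2=2\langle g,(1-K)g\rangle .$$

The family $P_1,\ldots,P_n$ is fixed, with $n\geqslant2$. Mutual information, in natural units, is denoted by $J(\cdot\,;\cdot)$.

DEFINITION 2·1·1. *A finite number $h$ is an 'information bound' for the family in either of the following cases.*

(a) *The state space is countable and $h=H$.*

(b) *There are a random element $Z$, jointly distributed with $X\sim\pi$, a mixture $P_0$ and a constant $\kappa$ such that*

$$E\operatorname{var}\{g(X)\mid Z\}\leqslant\kappa D(g,P_0)\quad\text{for all } g,\qquad h=4J(X;Z)+8\kappa .$$

In case (b), $Z$ may be thought of as locating $X$ within a region in which some chain of the family mixes quickly. An example is given in §3·4.

DEFINITION 2·1·2. *A kernel $K$ has 'length at most $\ell$', where $\ell\geqslant1$, if there is a mixture $P$ with $D(g,K)\leqslant\ell D(g,P)$ for all $g$. A function $\theta(X,X')\geqslant0$ is 'admissible' for $K$ if $E_K(\theta^2\mid X)\leqslant1$ and $E_K(\theta^2\mid X')\leqslant1$ almost surely. A kernel $P^*$ is '$h$-universal' if*

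$$\{E_K(\theta|\Delta g|)\}^2\leqslant h\ell D(g,P^*)\tag{2}$$

*for all $\ell$, all $K$ of length at most $\ell$, all $\theta$ admissible for $K$ and all $g$.*

Peskun's ordering compares the mean square jumps of $g$ under two kernels. With $\theta=1$, condition (2) compares the mean absolute jump under $K$ with the root mean square jump under $P^*$. This weakening is what allows one kernel to dominate all the others.

If $P$ is reversible and $\mu$ is the spectral measure of $f_0$, then $N^2e_N(f,P)^2$ is the $\mu$-integral of

$$\sum_{s,t=1}^N z^{|s-t|}=\sum_{s=1}^N\left\{\frac{2(1-z^s)}{1-z}-1\right\}\leqslant\frac{2N}{1-z}.$$

The inequality holds because $-2z^s\leqslant1-z$ on $[-1,1]$. Hence

$$Ne_N(f,P)^2\leqslant v(f,P)+\sigma^2=2\int\frac{\mu(dz)}{1-z}.\tag{3}$$

The following lemma is standard; its nonreversible part uses the decomposition of Lyons & Zheng (1988).

LEMMA 2·1·1. *Suppose that $4\langle u,g\rangle^2\leqslant A\,D(g,P)$ for all $g$. Then $\pi(u)=0$ and $Ne_N(u,P)^2\leqslant4A$. If $P$ is reversible, then $Ne_N(u,P)^2\leqslant v(u,P)+\|u\|^2\leqslant A$.*

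*Proof.* Taking $g=1$ gives $\pi(u)=0$. Let $P^\dagger$ be the time reversal of $P$, let $T=1-\frac12(P+P^\dagger)$, and put $\psi=(\lambda+T)^{-1}u$ for $\lambda>0$. Then

$$\lambda\|\psi\|^2+\tfrac12D(\psi,P)=\langle u,\psi\rangle\leqslant\tfrac12\{A\,D(\psi,P)\}^{1/2}.$$

Thus $D(\psi,P)\leqslant A$ and $\lambda\|\psi\|^2\leqslant\langle u,\psi\rangle\leqslant\frac12A$. For reversible $P$, let $\lambda\to0$ and use (3).

In general, extend the stationary chain to time $0$ and write $\psi_t=\psi\{X(t)\}$. We have

$$2\sum_{t=1}^N T\psi\{X(t)\}=\sum_{t=1}^N[\psi_{t+1}-P\psi\{X(t)\}]+\sum_{t=1}^N[\psi_{t-1}-P^\dagger\psi\{X(t)\}]+(\psi_1-\psi_0)-(\psi_{N+1}-\psi_N).$$

The sums on the right are forward and backward martingales whose increments have second moments at most $D(\psi,P)$. The right side therefore has root mean square at most $2(NA)^{1/2}+2A^{1/2}\leqslant4(NA)^{1/2}$. Finally, $T\psi=u-\lambda\psi\to u$ as $\lambda\to0$. ∎

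### 2·2. *An entropy inequality*

We use the following result of Guo, Shamai & Verdú (2005, Theorem 2). If $U$ is a square integrable random vector, $W$ is an independent standard normal vector and $Y_s=s^{1/2}U+W$, then

$$J(U;Y_t)=\tfrac12\int_0^tE\,|U-E(U\mid Y_s)|^2\,ds.\tag{4}$$

Eldan (2020) used such Gaussian observations to decompose measures at a cost controlled by entropy. The additional point here is that each coordinate of $U$ can be tested against a different Markov kernel.

When $U=\pm1$ with equal probabilities, denote the integrand in (4) by $m(s)$, and put $M(u)=\int_0^um(s)\,ds$. By (4), $M(\infty)=2\log2$. If $p$ is the posterior probability that $U=1$, then

$$m(s)=E\{4p(1-p)\}\geqslant[E\,2\{p(1-p)\}^{1/2}]^2=e^{-s}.$$

Hence $M(u)\geqslant1-e^{-u}\geqslant u/(1+u)$.

LEMMA 2·2·1. *Let $g_1,\ldots,g_q$ be functions, let $K_1,\ldots,K_q$ be kernels, and let $\theta_k$ be admissible for $K_k$. Put $\delta^2=\sum_k(\Delta g_k)^2$, and read $0/0$ as $0$. If the state space is countable, then*

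$$\sum_kE_{K_k}\left\{\frac{\theta_k^2(\Delta g_k)^2}{\delta^2}\right\}\leqslant H.\tag{5}$$

*On any state space, and for any $Z$ jointly distributed with $X\sim\pi$,*

$$\sum_kE_{K_k}\left\{\frac{\theta_k^2(\Delta g_k)^2}{1+\delta^2}\right\}\leqslant2J(X;Z)+4\sum_kE\operatorname{var}\{g_k(X)\mid Z\}.\tag{6}$$

*Proof.* Take $U=\{g_1(X),\ldots,g_q(X)\}$ in (4), and fix $k$. The measure

$$\nu(dx,dx')=\theta_k(x,x')^2\,\pi(dx)K_k(x,dx')$$

has marginals $\nu_1,\nu_2\leqslant\pi$. Complete it to a probability measure by placing $\pi-\frac12(\nu_1+\nu_2)$ on the diagonal. Draw a pair from this measure and choose one of its two members by a fair coin. The chosen member has distribution $\pi$, so we may take it to be $X$.

Revealing the pair cannot increase the expected conditional variance of $g_k(X)$ given $Y_s$. Given the pair, $U$ is equally likely to be either of two points at distance $\delta$. Only the component of $Y_s$ along the line through these points is informative, and the problem reduces to the binary one with parameter $s\delta^2/4$. Therefore

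$$E\operatorname{var}\{g_k(X)\mid Y_s\}\geqslant\tfrac14E_{K_k}\{\theta_k^2(\Delta g_k)^2\,m(s\delta^2/4)\}.$$

The left side does not depend on how the pair was constructed, so we may sum over $k$. Integrating over $0<s<4\tau$ and using (4), we obtain

$$\sum_kE_{K_k}\{\theta_k^2(\Delta g_k)^2M(\tau\delta^2)/\delta^2\}\leqslant2J(U;Y_{4\tau}).\tag{7}$$

On a countable space the right side is at most $2H\log2$, and (5) follows on letting $\tau\to\infty$.

For (6), take $\tau=1$, with $W$ independent of $(X,Z)$. Then $J(U;Y_4)\leqslant J(X;Z)+J(X;Y_4\mid Z)$. The last term is at most the expected Kullback–Leibler divergence between normal distributions with identity covariance and means $2U$ and $2E(U\mid Z)$. This equals $2E|U-E(U\mid Z)|^2$. Now use $M(u)\geqslant u/(1+u)$ in (7). ∎

### 2·3. *Existence of the mixture*

The passage from (5) and (6) to a single mixture is the separation argument of Pietsch (1967).

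LEMMA 2·3·1. *Let $\Lambda$ be a nonnegative functional with $\Lambda(cg)=c^2\Lambda(g)$. Suppose that, for every finite list of functions,*

$$\sum_k\Lambda(g_k)\leqslant h\max_a\sum_kD(g_k,P_a).\tag{8}$$

*Then there is a mixture $P^*$ with $\Lambda(g)\leqslant hD(g,P^*)$ for all $g$.*

*Proof.* For a given list, consider the matrix game with payoff $hD(g_k,P_a)-\Lambda(g_k)$. Let $\lambda$ be a probability vector on the list. Applying (8) to the functions $\lambda_k^{1/2}g_k$ shows that some $a$ has nonnegative expected payoff against $\lambda$. By the minimax theorem, there is a $w$ with $\Lambda(g_k)\leqslant hD(g_k,P_w)$ for all $k$. Thus the closed subsets $\{w:\Lambda(g)\leqslant hD(g,P_w)\}$ of the simplex have the finite intersection property. By compactness they have a common point. ∎

THEOREM 2·3·1. *Every finite family of kernels with information bound $h$ has an $h$-universal mixture.*

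*Proof.* Let $\Lambda(g)$ be the supremum of $\{E_K(\theta|\Delta g|)\}^2/\ell$ over the triples $(K,\ell,\theta)$ allowed in (2). We verify (8).

Take functions $g_k$ and, for each, a triple $(K_k,\ell_k,\theta_k)$. If the maximum in (8) is zero, then $D(g_k,K_k)=0$ for all $k$ and there is nothing to prove. Otherwise rescale the list so that the maximum is one. The definition of length then gives

$$E_{K_k}(\delta^2)=\sum_jD(g_j,K_k)\leqslant\ell_k .$$

In case (a), the Cauchy–Schwarz inequality yields

$$\{E_{K_k}(\theta_k|\Delta g_k|)\}^2\leqslant\ell_k\,E_{K_k}\{\theta_k^2(\Delta g_k)^2/\delta^2\}.$$

Divide by $\ell_k$, sum over $k$ and use (5).

In case (b), we have $E_{K_k}(1+\delta^2)\leqslant2\ell_k$, so that

$$\{E_{K_k}(\theta_k|\Delta g_k|)\}^2\leqslant2\ell_k\,E_{K_k}\{\theta_k^2(\Delta g_k)^2/(1+\delta^2)\}.$$

Also $\sum_kE\operatorname{var}\{g_k(X)\mid Z\}\leqslant\kappa\sum_kD(g_k,P_0)\leqslant\kappa$. After division by $\ell_k$, inequality (6) bounds the sum over $k$ by $4J(X;Z)+8\kappa$.

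In both cases, taking suprema over the triples gives (8). ∎

### 2·4. *Finding the weights*

In this subsection the state space is finite, with at least two states, the $P_a$ are reversible, and their equally weighted mixture is irreducible. For $w$ with positive entries, put $T=1-P_w$ and $G_t=\exp(-tT)$, and define

$$\rho_w(i,j)=\int_0^\infty\sum_z\{G_t(i,z)^{1/2}-G_t(j,z)^{1/2}\}^2\,dt,\qquad c_a(w)=E_{P_a}\{\rho_w(X,X')\}.$$

The score $c_a(w)$ measures how long the current mixture takes to forget one step of $P_a$. A high score suggests that $P_a$ deserves more weight.

The first part of the next lemma is an entropy argument of the kind used by Benjamini et al. (2015). The second uses a square function, as in Stein (1970).

LEMMA 2·4·1. (i) *We have $\sum_aw_ac_a(w)\leqslant\frac12H\log2$.*

(ii) *Suppose that $D(\cdot,K)\leqslant\ell D(\cdot,P_p)$ for a probability vector $p$, and that $\theta$ is admissible for $K$. Then, for all $g$,*

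$$\{E_K(\theta|\Delta g|)\}^2\leqslant4\ell\,D(g,P_w)\sum_ap_ac_a(w).$$

*Proof.* Write $k_{t,z}=G_t(\cdot,z)$. For any kernel $K$,

$$E_K(\rho_w)=\int_0^\infty\sum_zD(k_{t,z}^{1/2},K)\,dt.\tag{9}$$

The mutual information $\Phi(t)=\sum_{i,z}\pi_iG_t(i,z)\log\{G_t(i,z)/\pi_z\}$ is nonnegative, and $\Phi(0)=H\log2$. Since $(x-y)\log(x/y)\geqslant4(x^{1/2}-y^{1/2})^2$, we have for $t>0$

$$-\Phi'(t)=\tfrac12\sum_zE_{P_w}(\Delta k_{t,z}\,\Delta\log k_{t,z})\geqslant2\sum_zD(k_{t,z}^{1/2},P_w).$$

Integration and (9) give (i).

For (ii), let $u_t=TG_tg$, so that $g-\pi(g)=2\int_0^\infty G_tu_t\,dt$. Factorize $G_t(i,z)-G_t(j,z)$ as a difference of two squares, and apply the Cauchy–Schwarz inequality first in $z$ and then in $t$. This gives

$$|g(i)-g(j)|\leqslant2\rho_w(i,j)^{1/2}\{B(i)+B(j)\},\qquad B^2=\int_0^\infty G_t(u_t^2)\,dt.$$

By the spectral theorem,

$$\|B\|^2=\int_0^\infty\|TG_tg\|^2dt=\tfrac12\langle g,Tg\rangle=\tfrac14D(g,P_w).$$

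Admissibility implies that $E_K\{\theta^2B(X)^2\}$ and $E_K\{\theta^2B(X')^2\}$ are at most $\|B\|^2$. Hence

$$E_K(\theta|\Delta g|)\leqslant4\{E_K(\rho_w)\}^{1/2}\|B\|=2\{E_K(\rho_w)D(g,P_w)\}^{1/2}.$$

By (9), $E_K(\rho_w)\leqslant\ell\sum_ap_ac_a(w)$. ∎

In particular, any $P_w$ with positive weights is $h$-universal for $h=4\max_ac_a(w)$, so that proposed weights can be checked. To find good ones we use multiplicative updating (Freund & Schapire, 1999). Start with $y_1=\cdots=y_n=1$, and carry out the following steps for $j=1,\ldots,R$:

(i) put $w_a^{(j)}=\frac12(n^{-1}+y_a/\sum_by_b)$;

(ii) multiply each $y_a$ by $\exp\{c_a(w^{(j)})/(nH)\}$.

THEOREM 2·4·1. *Under the assumptions of this subsection, if $R\geqslant4n\log n$ and $\bar w=\sum_jw^{(j)}/R$, then $P_{\bar w}$ is $5H$-universal.*

*Proof.* At each stage, Lemma 2·4·1(i) gives

$$c_a\leqslant nH\log2,\qquad\sum_ay_ac_a\leqslant H\log2\sum_ay_a.$$

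Since $e^x\leqslant1+x/\log2$ on $[0,\log2]$, step (ii) multiplies $\sum y_a$ by at most $1+1/n$. At the end, therefore, $y_a\leqslant ne^{R/n}$. Taking logarithms, we find for every $a$ that

$$R^{-1}\sum_jc_a(w^{(j)})\leqslant H(1+R^{-1}n\log n)\leqslant\tfrac54H.$$

Take square roots in Lemma 2·4·1(ii), average over $j$, and apply the Cauchy–Schwarz inequality. Because $D(g,P_w)$ is linear in $w$, the result is (2) with $h=5H$. ∎

## 3. THE PRECISION OF THE UNIVERSAL MIXTURE

### 3·1. *Bounded functions*

THEOREM 3·1·1. *Let $P^*$ be $h$-universal, let $K$ have length at most $\ell$, and let $f$ be bounded. Then, for all $N$,*

$$e_N(f,P^*)\leqslant\|Kf-I\|+\beta\,r(f)\,(h\ell/N)^{1/2},\tag{10}$$

*where $\beta=1$ if $P^*$ is reversible and $\beta=2$ otherwise.*

*Proof.* Put $u=f-Kf$, and let $c$ be the midpoint of the range of $f$. Since $X$ and $X'$ both have distribution $\pi$,

$$\langle u,g\rangle=E_K\{f(X')\Delta g\}=E_K[\{f(X')-c\}\Delta g].$$

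By (2) with $\theta=1$, we have $4\langle u,g\rangle^2\leqslant r(f)^2h\ell D(g,P^*)$. Lemma 2·1·1 bounds $e_N(u,P^*)$ by the last term of (10). Now $f_0=u+Kf_0$, and by stationarity the average of $Kf_0$ along the chain has root mean square at most $\|Kf_0\|$. ∎

To apply this result we need the lengths of some kernels. A reversible kernel is *positive* if its spectrum lies in $[0,1]$. Gibbs updates are positive, and so is $\frac12(1+P)$ for any reversible $P$. The first part of the following lemma is the observation behind the Markov type inequality of Ball (1992). The second is a form of the union bound for projections of Gao (2015).

LEMMA 3·1·1. (i) *If $P$ is reversible, then $D(g,P^s)\leqslant sD(g,P)$.*

(ii) *If $K_1,\ldots,K_s$ are positive, then $D(g,K_s\cdots K_1)\leqslant2\sum_jD(g,K_j)$.*

*Proof.* Part (i) follows from $1-z^s\leqslant s(1-z)$ on $[-1,1]$.

For (ii), put $g_0=g$, $g_j=K_jg_{j-1}$ and $b=\langle g,g-g_s\rangle=\sum_j\langle g,(1-K_j)g_{j-1}\rangle$. Positivity gives $1-K_j\leqslant1-K_j^2$ as operators. Hence

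$$\sum_j\langle g_{j-1},(1-K_j)g_{j-1}\rangle\leqslant\|g\|^2-\|g_s\|^2=2b-\|g-g_s\|^2\leqslant2b.$$

The Cauchy–Schwarz inequality now gives $b^2\leqslant2b\sum_j\langle g,(1-K_j)g\rangle$, as required. ∎

THEOREM 3·1·2. *Let $P_1,\ldots,P_n$ be reversible, and let $P^*$ be reversible and $h$-universal. Let $e_t(f)$ be the root mean square error of the average over $t$ successive states, started from $\pi$, of either of the following methods:*

(i) *a reversible chain whose kernel has length at most one, for example any mixture;*

(ii) *if all the $P_a$ are positive, a chain which applies them in any order, deterministic or random, chosen independently of the initial state and of the randomness used in the updates.*

*Then, for all bounded $f$ and all $t$ and $N$,*

$$e_N(f,P^*)\leqslant e_t(f)+r(f)\,(ht/N)^{1/2}.$$

*Proof.* Let $K$ be the kernel which runs the competing method from $X(1)=x$ and returns one of $X(1),\ldots,X(t)$, chosen uniformly. Then $Kf(x)$ is the conditional mean of the competing estimate, so $\|Kf-I\|\leqslant e_t(f)$.

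The number of updates preceding the returned state has mean $\frac12(t-1)$. Lemma 3·1·1 and the linearity of $D(g,\cdot)$ therefore show that $K$ has length at most $t$ in both cases. Apply Theorem 3·1·1. ∎

Together with Theorem 2·3·1, this proves (1).

It is often better to take $K=P^t$ in (10), for a reversible mixture $P$. If $t$ steps of $P$ suffice to make $\|P^tf-I\|$ negligible, then $P^*$ has error at most about $r(f)(ht/N)^{1/2}$. This is the worst-case error of $N/(4ht)$ independent observations.

Methods which are neither reversible nor Markov can also be included. Suppose that method $a$, given an initial state from $\pi$, produces at cost $\tau_a\geqslant1$ a fixed number of states, each with distribution $\pi$. Let $K_a$ return one of these states at random, and form the family

$$P_a=(1-\tau_a^{-1})1+\tau_a^{-1}K_a.$$

A step of any mixture then has expected cost one, and $K_a$ has length at most $\tau_a$. If this family has information bound $h$, then (10) shows that one mixture has error at most that of method $a$ plus $2r(f)(h\tau_a/N)^{1/2}$, for every $a$ and every bounded $f$.

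### 3·2. *The asymptotic variance*

Let $P$ be reversible, and suppose that $f_0=(1-P)\phi$ for some $\phi\in L^2(\pi)$. Put

$$\Gamma(x)=\int\{\phi(x')-\phi(x)\}^2P(x,dx').$$

By (3), $v(f,P)+\sigma^2=\pi(\Gamma)$. For the universal mixture the mean of $\Gamma$ is replaced by its supremum. The function $f$ need not be bounded.

THEOREM 3·2·1. *Let $P$, $f$ and $\Gamma$ be as above, with $P$ of length at most one, and let $P^*$ be reversible and $h$-universal. Then*

$$v(f,P^*)+\sigma^2\leqslant h\operatorname{ess\,sup}\Gamma.\tag{11}$$

*Moreover, for all $N$ and all $\lambda>0$,*

$$e_N(f,P^*)\leqslant(h\lambda/N)^{1/2}+\{2\pi(\Gamma1_{\Gamma>\lambda})\}^{1/2}.\tag{12}$$

*Proof.* Let $\chi$ be the indicator that both $\Gamma(X)\leqslant\lambda$ and $\Gamma(X')\leqslant\lambda$. By reversibility, $\theta=\lambda^{-1/2}\chi|\Delta\phi|$ is admissible for $P$. Define $u(X)=-E_P(\chi\Delta\phi\mid X)$. Reversibility also gives $\langle u,g\rangle=\frac12E_P(\chi\,\Delta\phi\,\Delta g)$, so that by (2)

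$$4\langle u,g\rangle^2\leqslant h\lambda D(g,P^*).$$

If $\lambda\geqslant\operatorname{ess\,sup}\Gamma$, then $u=f_0$, and Lemma 2·1·1 gives (11). In general,

$$\|f_0-u\|^2\leqslant E_P\{(1-\chi)(\Delta\phi)^2\}\leqslant2\pi(\Gamma1_{\Gamma>\lambda}),$$

and (12) follows as in Theorem 3·1·1. ∎

For example, suppose that $\pi(e^{\Gamma/b})\leqslant2$. Taking $\lambda=b\log N$ in (12) bounds the mean square error by an absolute multiple of $(h+1)bN^{-1}\log N$ for $N\geqslant2$. When $b$ is comparable with $\pi(\Gamma)$, only a factor of order $(h+1)\log N$ is lost relative to $\{v(f,P)+\sigma^2\}/N$.

Under symmetry, the supremum in (11) can be dispensed with.

THEOREM 3·2·2. *Let $\pi$ be uniform on $S+1$ states. Suppose that the $P_a$ are reversible and commute with a transitive group of permutations of the states. Then there is a mixture $P^*$ such that, for all $f$ and all mixtures $P$,*

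$$v(f,P^*)+\sigma^2\leqslant\{v(f,P)+\sigma^2\}\log_2(S+1).$$

*Proof.* We verify (8) for $\Lambda(g)=\max_aD(g,P_a)$ and $h=H$. Replacing a list by all its translates multiplies both sides of (8) by the order of the group. We may therefore assume that $\delta$ is invariant under the group. As before, we may also assume that the maximum in (8) is one.

By transitivity, $E_{P_a}(\delta^2\mid X)$ is constant, and hence at most one. Thus $\theta=\delta$ is admissible for every $P_a$. In (5), take $\theta_k=\delta$, and take $K_k$ to be a member of the family attaining $\Lambda(g_k)$. This gives (8).

Lemma 2·3·1 now provides $P^*$ with $D(g,P)\leqslant HD(g,P^*)$ for all $g$ and all mixtures $P$. If $v(f,P)$ is finite, then (3) and the Cauchy–Schwarz inequality give $4\langle f_0,g\rangle^2\leqslant\{v(f,P)+\sigma^2\}D(g,P)$. Lemma 2·1·1 completes the proof. ∎

### 3·3. *The bounds cannot be essentially improved*

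Let $\pi$ be uniform on $\{1,\ldots,b\}\times\{-1,1\}^d$, so that $H=d+\log_2b$. For $j\leqslant b$ and $k\leqslant d$, let $P_{jk}$ reverse the sign of $z_k$ if the state $(i,z)$ has $i=j$, and otherwise do nothing. Put $f_{jk}(i,z)=z_k1_{i=j}$. This function has range $2$ and variance $\sigma^2=1/b$. The reversible kernel $P_{jk}$ estimates its mean exactly from two states, so that $e_2(f_{jk},P_{jk})=v(f_{jk},P_{jk})=0$.

THEOREM 3·3·1. *For this family the following statements hold.*

(i) *For every mixture $P_w$, there are $j$ and $k$ with*

$$v(f_{jk},P_w)+\sigma^2\geqslant bd\,\{v(f_{jk},P_{jk})+\sigma^2\}=d.$$

(ii) *Suppose that $b$ is even, $b\leqslant2^d$ and $N=\frac12bd$. Let the kernels be applied in any order, deterministic or random, chosen independently of the initial state. Then for some $j$ and $k$ the average of $f_{jk}$ over $N$ states has root mean square error at least $\frac18r(f_{jk})(2H/N)^{1/2}$.*

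*Proof.* The function $f_{jk}$ is an eigenfunction of $P_w$ with eigenvalue $1-2w_{jk}$. By (3), $v(f_{jk},P_w)+\sigma^2=\sigma^2/w_{jk}$. Some $w_{jk}$ is at most $1/(bd)$, which proves (i).

In (ii), fewer than half of the $bd$ kernels are used, so some $P_{jk}$ is unused with probability at least $\frac12$. On that event $f_{jk}$ is constant along the path. The mean square error is therefore at least $1/(2b)=d/(4N)\geqslant H/(8N)$. ∎

For $f_{jk}$ and $P_{jk}$ we have $\max\Gamma=1$. With $b=1$, part (i) therefore shows that the factor $H$ cannot be reduced at all in Theorem 2·3·1, in (11) or in Theorem 3·2·2. Letting $d$ increase shows that, on general state spaces, some condition such as Definition 2·1·1(b) is needed.

With $d=1$, part (i) shows that a purely multiplicative comparison of $v+\sigma^2$ may lose the factor $2^{H-1}$. Hence the range in (1) cannot be replaced by the standard deviation, nor the supremum in (11) by the mean.

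Part (ii) shows that (1), with $t=2$, is within a factor of eight of the best possible, even if $P^*$ is replaced by an arbitrary scan order independent of the states.

Reducibility is not responsible for these effects. Mixing each kernel with a sufficiently small proportion of independent sampling changes the quantities concerned by arbitrarily little.

### 3·4. *Three applications*

*The choice of proposal.* On a finite state space, let $Q_1,\ldots,Q_n$ be candidate proposal matrices, and let $P_a$ be the Metropolis chain for $Q_a$. Peskun (1973) showed that every chain of Hastings's form based on $Q_a$ has off-diagonal elements no larger than those of $P_a$. Every such chain therefore has length at most one.

Take the weights $w$ of Theorem 2·3·1, and put $Q^*=\sum w_aQ_a$. As in Tierney (1998),

$$\min(\pi_iq_{ij}^*,\pi_jq_{ji}^*)\geqslant\sum_aw_a\min(\pi_iq_{a,ij},\pi_jq_{a,ji}).$$

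The Metropolis chain for $Q^*$ thus has Dirichlet form at least that of $P_w$, and is $H$-universal. This one chain satisfies (1) against every candidate proposal, combined with every one of Hastings's acceptance rules.

*Gibbs sampling.* Let $\pi$ be any distribution on $d$ variables, each taking $q$ values, and let the family consist of the Gibbs updates of any collection of blocks. There may be up to $2^d$ blocks, but $H\leqslant d\log_2q$. By Theorem 3·1·2(ii), one set of selection probabilities satisfies (1) against every scan order of these blocks that is chosen independently of the states.

*Continuous distributions.* Here no convexity is assumed, and $\pi$ may have many modes.

THEOREM 3·4·1. *Let $\pi$ have density proportional to $e^{-V}$ on $\mathbb R^d$, where $V$ is twice continuously differentiable and the eigenvalues of its Hessian lie in $[-L,L]$. Let the covariance matrix of $\pi$ have finite trace $ds^2$. Suppose that the family contains the random walk Metropolis kernel $P_0$ whose increments are independent normal variables of variance $(6Ld)^{-1}$. Then, whatever its other members, the family has an $h$-universal mixture with*

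$$h\leqslant2d\log(1+2Ls^2)+Cd,$$

*where $C$ is an absolute constant.*

*Proof.* Let $Z=X+(2L)^{-1/2}W$, with $W$ standard normal; this is the auxiliary variable of Lee, Shen & Tian (2021). Since the normal distribution maximizes entropy for a given covariance, $J(X;Z)\leqslant\frac12d\log(1+2Ls^2)$. Given $Z=z$, the state has potential $V(x)+L|x-z|^2$, whose Hessian has eigenvalues in $[L,3L]$.

Andrieu et al. (2024, Theorem 1) prove the following. If the Hessian of a potential has eigenvalues in $[m',L']$ with $m'>0$, then random walk Metropolis with increment variance $(2L'd)^{-1}$ has spectral gap at least $c\,m'/(L'd)$, where $c>0$ is absolute. Writing $q$ for the proposal density, we deduce that

$$\operatorname{var}\{g(X)\mid Z=z\}\leqslant\frac{3d}{2c}\iint q(x,x')\min\{\pi(x\mid z),\pi(x'\mid z)\}\{g(x')-g(x)\}^2\,dx\,dx'.$$

On averaging over $z$, the minimum is replaced by a quantity no larger than $\min\{\pi(x),\pi(x')\}$. Hence Definition 2·1·1(b) holds with $\kappa=3d/(2c)$, and Theorem 2·3·1 applies. ∎

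## REFERENCES

ANDRIEU, C., LEE, A., POWER, S. & WANG, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**, 4022–71.

ANDRIEU, C. & LIVINGSTONE, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49**, 1958–81.

BALL, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* **2**, 137–72.

BASU, A., KOTHARI, P. K., LIU, Y. P. & MEKA, R. (2025). Sparsifying sums of positive semidefinite matrices. arXiv:2508.08169.

BENJAMINI, I., DUMINIL-COPIN, H., KOZMA, G. & YADIN, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.* **43**, 2332–73.

BOYD, S., DIACONIS, P. & XIAO, L. (2004). Fastest mixing Markov chain on a graph. *SIAM Rev.* **46**, 667–89.

CARACCIOLO, S., PELISSETTO, A. & SOKAL, A. D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *J. Statist. Phys.* **60**, 1–53.

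ELDAN, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields* **176**, 737–55.

FREUND, Y. & SCHAPIRE, R. E. (1999). Adaptive game playing using multiplicative weights. *Games Econ. Behav.* **29**, 79–103.

GAO, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev.* A **92**, 052331.

GRAZZI, S., LIVINGSTONE, S. & RIOU-DURAND, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

GUO, D., SHAMAI, S. & VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**, 1261–82.

HASTINGS, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* **57**, 97–109.

KIEFER, J. & WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**, 363–6.

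LEE, Y. T., SHEN, R. & TIAN, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Proc. Mach. Learn. Res.* **134**, 2993–3050.

LEVINE, R. A. & CASELLA, G. (2006). Optimizing random scan Gibbs samplers. *J. Multivariate Anal.* **97**, 2071–100.

LYONS, T. J. & ZHENG, W. A. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–71.

NEAL, R. M. & ROSENTHAL, J. S. (2025). Efficiency of reversible MCMC methods: elementary derivations and applications to composite methods. *J. Appl. Probab.* **62**, 188–208.

OLESKER-TAYLOR, S. & ZANETTI, L. (2021). Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

PESKUN, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60**, 607–12.

PIETSCH, A. (1967). Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.* **28**, 333–53.

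QIN, Q. (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

STEIN, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

TIERNEY, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8**, 1–9.

ZANELLA, G. (2020). Informed proposals for local MCMC in discrete spaces. *J. Am. Statist. Assoc.* **115**, 852–65.
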